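\documentclass[12pt]{amsart}

\usepackage{fullpage}
\usepackage{amssymb,amsfonts,amsmath}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\negl}{\mathrm{negl}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{setting}[theorem]{Setting}
\newtheorem{claim}[theorem]{Claim}

\title{The Smallest Singular Value Problem for Markov Chains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Rudelson and Vershynin used Littlewood-Offord theory to show that the smallest singular value of an $n\times n$ matrix $M$ of independent unbiased signs satisfies $\Pr[\sigma_n(M)\le \eps/\sqrt n]\le C\eps+2e^{-cn}$.
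We prove the same bound when the signs are read, row by row, from a stationary Markov chain with a spectral gap in the $L_2$ operator norm.
The constants depend only on the gap, and the state space is arbitrary.
The bound extends to real entries with any common non-degenerate distribution, on the event that the Hilbert-Schmidt norm is $O(n)$.
If these entries are bounded and centered, and the rows have a common covariance matrix $\Sigma$, we also show that $\sqrt{\tr\Sigma^{-1}}\,\sigma_n(M)$ converges to the distribution found by Edelman for Gaussian matrices.
Both results rest on a Littlewood-Offord inequality whose coefficients depend on the past and the future of the chain.
\end{abstract}

\maketitle

\section{Introduction}

Let $M$ be an $n\times n$ matrix of independent Rademacher random variables, and let $\sigma_n(M)$ be its smallest singular value.
A central application of the Littlewood-Offord problem~\cite{LO43,Erd45} is to estimate the probability
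\begin{equation}\label{eq:main}
\Pr[\sigma_n(M)\le \eps/\sqrt n].
\end{equation}
For $\eps=0$ this is the probability that $M$ is singular.
Koml\'os~\cite{Kom67} showed that it tends to zero, Kahn, Koml\'os and Szemer\'edi~\cite{KKS95} showed that it is exponentially small, and Tikhomirov~\cite{Tik20} found the exponent.
The case $\eps>0$ motivated the inverse Littlewood-Offord theory of Tao and Vu~\cite{TV09}.
Rudelson and Vershynin~\cite{RV08} bounded Eq.~\eqref{eq:main} by $C\eps+2e^{-cn}$, which is optimal up to the constants, and this was extended to very general independent entries in~\cite{Liv21,LTV21}.
The limit of Eq.~\eqref{eq:main} was computed for Gaussian entries by Edelman~\cite{Ede88}, and was shown to be universal by Tao and Vu~\cite{TV10}.

Rao~\cite{Rao19} extended the basic Littlewood-Offord inequalities to signs obtained from a Markov chain, with bounds that depend on the chain only through its spectral gap, and asked whether the inverse theory extends as well.
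In this work we show that a spectral gap is enough for the invertibility theorems that the inverse theory was designed to prove.
Our matrices are defined as follows.

\begin{setting}\label{setting}
Let $\{Y_t\}_{t\in\Z}$ be a stationary Markov chain on a standard Borel space $\Omega$, with transition operator $A$, stationary measure $\mu$ and averaging operator $E_\mu$.
Suppose that
\[
\|A-E_\mu\|_{L_2(\mu)\to L_2(\mu)}\le\lambda
\]
for some $\lambda\in(0,1)$.
Let $\xi$ be a non-constant real random variable, and let $f_1,\ldots,f_{n^2}:\Omega\to\R$ be such that every $f_t(Y_t)$ is distributed as $\xi$.
Define the $n\times n$ matrix $M$ by $M_{ij}=f_t(Y_t)$, where $t=(i-1)n+j$.
\end{setting}

The setting of~\cite{Rao19} is the case in which $\Omega$ is finite, the chain is reversible, and $\xi$ is Rademacher.
Our first theorem is the Rudelson-Vershynin bound for these matrices.

\begin{theorem}\label{thm:tail}
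Assume Setting~\ref{setting} and let $K\ge1$.
For every fixed $B\in\R^{n\times n}$ and every $\eps\ge0$,
\[
\Pr\left[\sigma_n(M+B)\le\frac{\eps}{\sqrt n}\ \text{ and }\ \|M+B\|_{\HS}\le Kn\right]\le C\eps+2e^{-cn},
\]
where $C,c>0$ depend only on $\lambda$, $K$ and the distribution of $\xi$.
\end{theorem}

If $|\xi|\le K$ and $B=0$, the condition on the Hilbert-Schmidt norm always holds.
In particular, a matrix of unbiased signs read from a walk on an expander graph is singular with probability at most $2e^{-cn}$, whatever the size of the graph and the labeling of its vertices.

For bounded centered entries we also find the limiting distribution.
The chain affects it only through a scale factor.

\begin{theorem}\label{thm:limit}
Fix $\lambda\in(0,1)$ and a bounded non-constant $\xi$ with $\E[\xi]=0$.
For each $n$, let $M$ be as in Setting~\ref{setting}, where the chain and the functions may depend on $n$.
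Suppose that all rows of $M$ have the same covariance matrix $\Sigma$, as they do when $f_1=\cdots=f_{n^2}$.
Then $\Sigma$ is invertible, and for every $x\ge0$,
\[
\lim_{n\to\infty}\Pr\left[\sqrt{\tr\Sigma^{-1}}\;\sigma_n(M)\le x\right]=1-e^{-x-x^2/2}.
\]
\end{theorem}

For example, consider the symmetric chain on $\{-1,1\}$ in which consecutive signs have correlation $\pm\lambda$.
Then $\tr\Sigma^{-1}=n(1+\lambda^2)/(1-\lambda^2)+O(1)$, so the limiting distribution of $\sqrt n\,\sigma_n(M)$ is that of independent signs, scaled by $\sqrt{(1-\lambda^2)/(1+\lambda^2)}$.

Smallest singular values have been bounded in other dependent models, such as independent rows with a fixed sum~\cite{Tra20} and exchangeable entries~\cite{ACW16}, where independence or symmetry allows part of the matrix to be resampled.
For general decaying correlations, Alt and Kr\"uger~\cite{AK21} prove an inhomogeneous circular law.
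They take a lower bound on the smallest singular value as a hypothesis, and verify it when each entry has a suitably bounded density conditioned on all the others.

The usual proofs condition on all rows but one, and apply a Littlewood-Offord inequality to the inner product of the remaining row with a normal vector of the others.
A spectral gap does not survive such conditioning.
To see this, take three free generators $g_1,g_2,g_3$ of a subgroup of $\mathrm{SL}_2(\Z)$, and walk on $\mathrm{SL}_2(\Z/p\Z)$ by multiplying by a random $g_a$ at each step.
The theorem of Bourgain and Gamburd~\cite{BG08}, applied to the elements $g_ag_b^{-1}$, gives one $\lambda<1$ for all large primes $p$.
Yet if $p$ is large in terms of $n$, the two states on either side of a row determine that row completely.

We therefore condition on less.
We sample a Gaussian vector that is orthogonal to the other rows up to an exponentially small error, and reveal only this vector.
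Theorem~\ref{thm:cond} shows that the remaining row still satisfies the Fourier estimate used by Hal\'asz~\cite{Hal77}.
The reason is that the Gaussian density depends on each row in a simple way, since its normalizing constant is a determinant.
Separating one more row from the density costs less than we gain by running the chain for $n$ more steps, so the rows can be removed one after another.
This is the main new step.
The net arguments in Section~\ref{sec:fixed} follow~\cite{RV08,Liv21}, and the reduction to a matrix of bounded size in Section~\ref{sec:limit} follows~\cite{TV10}.

\subsection{Future Work}

We have not optimized the dependence on $\lambda$, and the best exponent in the singularity probability for a given $\lambda$ remains to be found.
Our proof uses the fact that each row occupies an interval of time.
It does not cover symmetric matrices, or matrices filled in an arbitrary order.
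We also expect that boundedness in Theorem~\ref{thm:limit} can be replaced by a moment assumption.

\section{Preliminaries}

We write $\|\cdot\|$ for the Euclidean norm, the norm of complex $L_2(\mu)$, and the corresponding operator norms.
For a real vector $\theta$, let $\|\theta\|_\T$ be its Euclidean distance to the set of vectors with coordinates in $2\pi\Z$, and let $\theta_J$ be its restriction to a set $J$ of coordinates.
We put $X=M+B$.
Its $i$th row is $X_i$, the submatrix with rows in $R$ is $X_R$, and $X^{(i)}=X_{[n]\setminus\{i\}}$.

Constants $C,c>0$ may change from line to line.
They depend only on $\lambda$, $K$, the distribution of $\xi$, and parameters described as fixed.
We assume throughout that $n$ is large in terms of these quantities.
For smaller $n$, Theorem~\ref{thm:tail} holds by decreasing $c$.

For a bounded function $G$ of $Y_a,\ldots,Y_b$, define an operator on $L_2(\mu)$ by
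\[
(T_Gu)(y)=\E[G\cdot u(Y_{b+1})\mid Y_a=y].
\]
Then $\|T_G\|\le\sup|G|$ and $E_\mu T_GE_\mu=\E[G]E_\mu$.
A \emph{product function} is a finite product $\prod_t u_t(Y_t)$ with $u_t:\Omega\to\C$ and $|u_t|\le1$.
If $G$ is a product function on the times $a,\ldots,b$, and $U_t$ is multiplication by $u_t$, then
\[
T_G=U_aAU_{a+1}A\cdots U_bA.
\]
We write $\phi\otimes\psi$ for the operator $u\mapsto\E_\mu[\psi u]\phi$.

Since $AE_\mu=E_\mu A=E_\mu$, we have $\|A^\ell-E_\mu\|\le\lambda^\ell$.
Hence a function of $\{Y_t\}_{t\le a}$ and a function of $\{Y_t\}_{t\ge a+\ell}$ have correlation at most $\lambda^\ell$ in absolute value.

Let $\xi'$ be an independent copy of $\xi$.
Multiplying $X$ by a constant, we may assume that the event $1/2\le|\xi-\xi'|\le1$ has positive probability.
Let $\zeta$ be distributed as $|\xi-\xi'|$ conditioned on this event.

\section{The Littlewood-Offord problem for fixed coefficients}\label{sec:fixed}

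We begin with the estimates that need no conditioning.
The first uses the same splitting of $A$ as~\cite{Rao19}.

\begin{lemma}\label{lem:fourier}
There is a constant $\gamma\in(0,1/4]$ with the following property.
If $G=\exp(\ii\sum_{t=a}^b\theta_tf_t(Y_t))$, then
\[
|\E[G]|\le\|AT_G\|\le\varphi(\theta):=\exp\left(-\gamma\,\E\|\zeta\theta\|_\T^2\right).
\]
\end{lemma}

\begin{proof}
The first inequality holds because $E_\mu AT_GE_\mu=\E[G]E_\mu$.
Write $A=(1-\lambda)E_\mu+\lambda A'$, where $A'=E_\mu+(A-E_\mu)/\lambda$ has norm $1$.
Let $\chi_t=\E[e^{\ii\theta_t\xi}]$.
Expanding both copies of $A$ gives $\|AU_tA\|\le1-(1-\lambda)^2(1-|\chi_t|)$.
Moreover,
\[
2(1-|\chi_t|)\ge1-|\chi_t|^2=\E[1-\cos(\theta_t(\xi-\xi'))]\ge c\,\E\|\zeta\theta_t\|_\T^2.
\]
In $AT_G$, the factors $AU_tA$ with $t$ of a given parity do not overlap.
Use the parity that contributes more to $\E\|\zeta\theta\|_\T^2$.
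\end{proof}

Define $\rho(v)=\E[\varphi(gv)]$, where $g$ is a standard Gaussian, and note that $\rho(v)\le\rho(v_J)$ for every $J$.
The function $\varphi$ is a product over coordinates.
Applying $e^{-x^2/2}=\E[e^{\ii gx}]$ with an independent $g$ for each row, we get $\E\exp(-\|X_Rv\|^2/2s^2)\le\rho(v/s)^{|R|}$, since $B$ contributes only a phase.
Thus for fixed $v$ and $b,s>0$,
\begin{equation}\label{eq:smallball}
\Pr\left[\|X_Rv\|\le bs\sqrt n\right]\le e^{b^2n/2}\rho(v/s)^{|R|}.
\end{equation}
The same holds with $X^T$ in place of $X$.

To discretize the sphere we use random rounding, as in~\cite{Liv21}.
Given $v\in\R^n$ and $s>0$, round each coordinate independently and without bias to an adjacent multiple of $s/\sqrt n$.
The result $v'$ satisfies $\|v'-v\|\le s$.
For a fixed matrix $X'$ with $\|X'\|_{\HS}\le Kn$ we have $\E\|X'(v'-v)\|^2\le K^2s^2n/4$, so with probability at least $3/4$,
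\begin{equation}\label{eq:round}
\|X'(v'-v)\|\le Ks\sqrt n.
\end{equation}

Call a unit vector $v\in\R^n$ \emph{spread} if $\delta\le\sqrt n|v_j|\le1/\delta$ for at least $4\delta n$ indices $j$, where $\delta$ is the constant in the next lemma.

\begin{lemma}\label{lem:spread}
There is a constant $\delta\in(0,1/10)$ with the following property.
Let $X'$ consist of a fixed set of at least $n/2$ rows of $X$ or of $X^T$.
The probability that $\|X\|_{\HS}\le Kn$ and $\|X'v\|\le\delta\sqrt n$ for some unit vector $v$ that is not spread is at most $e^{-cn}$.
\end{lemma}

\begin{proof}
We first show that $\rho(v)\le e^{-c_0}$ whenever $\|v\|\ge1/2$, for a constant $c_0>0$.
Let $m=\sum_j\min(1,v_j^2)\ge1/4$.
As a function of $g$, the quantity $\E_\zeta\|\zeta gv\|_\T^2$ has mean at least $cm$ and is at most $(\pi^2+g^2)m$.
By the Paley-Zygmund inequality it exceeds a positive constant with constant probability, which gives the bound.

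Now let $v$ be as in the statement, and round it with $s=\sqrt\delta$.
At most $5\delta n$ coordinates satisfy $\sqrt n|v_j|\ge\delta$, and each of the others is rounded to a non-zero value with probability at most $s$.
So the expected size of the support of $v'$ is at most $6sn$.
By Eq.~\eqref{eq:round}, some $v'\in(s/\sqrt n)\Z^n$ has at most $12sn$ non-zero coordinates, has norm in $[1/2,2]$, and satisfies $\|X'v'\|\le2Ks\sqrt n$.

The integer vector $\sqrt n\,v'/s$ has $\ell_1$-norm at most $7n/\sqrt s$.
Choosing its support and then its entries, we see that there are at most $\exp(Cs\log(1/s)n)$ candidates for $v'$.
By Eq.~\eqref{eq:smallball} at scale $1$, each satisfies $\|X'v'\|\le2Ks\sqrt n$ with probability at most $\exp(2K^2s^2n-c_0n/2)$.
A union bound finishes the proof if $\delta$ is small enough.
\end{proof}

We will only be able to use the middle of each row.
Let
\[
J=\{\lceil\delta n\rceil+2,\ldots,n-\lceil\delta n\rceil\},
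\]
which omits at most $3\delta n$ indices.
For a spread vector $v$, at least $\delta n$ of the indices in the definition lie in $J$, and so
\begin{equation}\label{eq:spread}
\|tv_J\|_\T\ge\delta^{3/2}|t|\qquad\text{whenever }|t|\le\delta\sqrt n.
\end{equation}
For a fixed $\alpha\in(0,\delta)$, we use the following version of the least common denominator of~\cite{RV08}:
\[
D(v)=\inf\left\{t\ge\delta\sqrt n:\|tv_J\|_\T\le\alpha\sqrt n\right\}.
\]

\begin{lemma}\label{lem:lcd}
Let $v$ be spread, let $s\ge\max(1/D(v),e^{-\gamma\alpha^2n/8})$, and let $\|v'-v\|\le s$.
Then $\rho(v'_J/s)\le C_1s$, where $C_1$ does not depend on $\alpha$.
\end{lemma}

\begin{proof}
We have $\|\zeta gv'_J/s\|_\T^2\ge\frac12\|\zeta gv_J/s\|_\T^2-g^2$.
Apply Jensen's inequality in $\zeta$ and substitute $t=\zeta g/s$.
As $\gamma\le1/4$ and $1/2\le\zeta\le1$, this gives
\[
\rho(v'_J/s)\le s\int_\R e^{-s^2t^2/4}\exp\left(-\frac\gamma2\|tv_J\|_\T^2\right)dt.
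\]
Let $I$ be a half-open interval of length $1/s\le D(v)$, and let $r\le\alpha\sqrt n/2$.
If $t,t'\in I$ both lie in the set $\{t:\|tv_J\|_\T\le r\}$, then $|t-t'|<\delta\sqrt n$ by the definition of $D(v)$.
Hence $|t-t'|\le2r\delta^{-3/2}$ by Eq.~\eqref{eq:spread}.
Integrating over these level sets,
\[
\int_I\exp\left(-\frac\gamma2\|tv_J\|_\T^2\right)dt\le C+s^{-1}e^{-\gamma\alpha^2n/8}\le C+1.
\]
The lemma follows by summing over the intervals $[k/s,(k+1)/s)$.
\end{proof}

\begin{lemma}\label{lem:structure}
There is a constant $\alpha$ such that the following holds for every fixed $c_1\in(0,\gamma\alpha^2/8]$.
The probability that $\|X\|_{\HS}\le Kn$, and that some $i$ and some spread $v$ satisfy
\[
\|X^{(i)}v\|\le e^{-c_1n}\quad\text{and}\quad D(v)<e^{c_1n},
\]
is at most $e^{-n}$.
\end{lemma}

\begin{proof}
Fix $i$ and $D\in[\delta\sqrt n,e^{c_1n}]$, and consider such vectors $v$ with $D\le D(v)<2D$.
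Put $s=\alpha\sqrt n/D$, so that $e^{-c_1n}\le1/D\le s\le1$.
For the integer $t=\lceil D(v)\rceil$ there is $z\in\Z^J$ with $\|tv_J-2\pi z\|\le2\alpha\sqrt n$, and necessarily $\|z\|\le D$.
Rounding $v$ gives $v'\in(s/\sqrt n)\Z^n$ with
\[
\|v'-v\|\le s,\qquad\|v'_J-2\pi z/t\|\le3s,\qquad\|X^{(i)}v'\|\le2Ks\sqrt n.
\]

We count the lattice points $v'$ that satisfy the first two conditions for some spread $v$ with $D\le D(v)<2D$.
A ball of radius $r\sqrt n$ in $\R^k$ contains at most $e^n(1+2r)^k$ integer points, because $\sum_{m\in\Z}e^{-(m-x)^2/r^2}\le1+2r$ for all $x$.
There are at most $D+2$ choices of $t$, and at most $e^n(3\alpha/(\delta s))^{|J|}$ choices of $z$.
Given these, there are at most $(7e)^n$ choices of $v'_J$, and at most $e^n(5/s)^{n-|J|}$ choices of the other coordinates.
Since $|J|\ge n/2$, the total is at most $(D+2)(C\sqrt\alpha/s)^n$.

By Eq.~\eqref{eq:smallball} and Lemma~\ref{lem:lcd}, each of these points satisfies the third condition with probability at most $e^{2K^2n}(C_1s)^{n-1}$.
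The union bound is therefore at most $(D+2)s^{-1}(C\sqrt\alpha)^n$, with $C$ independent of $\alpha$.
This is at most $e^{-2n}$ for small $\alpha$.
Now sum over $i$ and over $O(n)$ dyadic values of $D$.
\end{proof}

\section{The Littlewood-Offord problem for coefficients that depend on the chain}\label{sec:cond}

We now allow the coefficients to depend on the other rows.
We need the following technical lemma, which is proved in Appendix~\ref{app:proof}.
It is important that $\phi$ and $\psi$ are bounded pointwise, and not only in $L_2(\mu)$.

\begin{lemma}\label{lem:rankone}
Let $G_-$ and $G_+$ be product functions, each on $\ell$ consecutive times, and let $H$ be any bounded operator on $L_2(\mu)$.
Then
\[
T_{G_-}HT_{G_+}=\phi\otimes\psi+H',
\]
where $\|\phi\|_\infty\|\psi\|_\infty\le4\|H\|$ and $\|H'\|\le12\lambda^{\ell/2}\|H\|$.
\end{lemma}

Let $\eta>0$ and let $Q_0\succeq I$ be a deterministic real symmetric matrix.
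For $R\subseteq[n]$ and $v\in\C^n$, define
\[
Q_R=Q_0+\eta^{-2}\sum_{j\in R}X_j^TX_j,\qquad
p_R(v)=\frac{\det Q_R}{(2\pi)^n}\,e^{-v^*Q_Rv/2}\prod_{j\in R}\prod_{k=1}^n\mathbf 1[|X_{jk}|\le n^2].
\]
Unless an indicator vanishes, $p_R$ is the probability density under which $\re v$ and $\im v$ are independent centered Gaussians with covariance $Q_R^{-1}$.
For small $\eta$ they are nearly orthogonal to the rows in $R$.
We will only use $\re v$, but we take $v$ complex so that the normalizing constant is a polynomial in $X$.

For any $i\in\Z$, the \emph{times of row $i$} are $(i-1)n+1,\ldots,in$.
A \emph{window} is a finite interval of rows that meets $[n]$.

\begin{theorem}\label{thm:cond}
Let $W$ be a window, let $R_1,\ldots,R_q\subseteq[n]\setminus W$, and put $p(\bv)=\prod_{r=1}^qp_{R_r}(v_r)$ for $\bv=(v_1,\ldots,v_q)$.
Let $L=(1+n^6\eta^{-2})^{2q}$ and suppose that $216L\lambda^{\delta n/2}\le1$.
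Then there is a deterministic function $h\ge0$ with $\int h(\bv)\,d\bv\le1$ such that the following hold for every $\bv$.
\begin{enumerate}
\item[(a)] If $W=\{i\}$, then for every $\theta\in\R^n$,
\[
\left|\E\left[p(\bv)e^{\ii X_i\theta}\right]\right|\le9h(\bv)\varphi(\theta_J).
\]
\item[(b)] Let $\Pi$ be a product function on times outside $W$.
Let $G$ be a function, with $|G|\le1$, of the states at the times of $W$ other than the first $\ell$ and the last $\ell$.
Then
\[
\left|\E[p(\bv)\Pi G]-\E[p(\bv)\Pi]\,\E[G]\right|\le72L\lambda^\ell h(\bv).
\]
\end{enumerate}
\end{theorem}

Since the bounds hold pointwise, $\theta$, $\Pi$ and $G$ may be chosen as functions of $\bv$.

\begin{proof}
Fix $\bv$.
For $0\le w\le n$, let $W_w$ be $W$ with $w$ more rows on each side.
We start by defining what it means to replace the chain inside $W_w$ by an arbitrary operator $H$.

Let $a,\ldots,b$ be the times of $W_w$.
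For bounded functions $F_-$ of $\{Y_t\}_{t<a}$ and $F_+$ of $\{Y_t\}_{t>b}$, put
\[
\Lambda_w(F_-F_+,H)=\E_\mu[u_-\cdot Hu_+],
\]
where $u_-(y)=\E[F_-\mid Y_a=y]$ and $u_+(y)=\E[F_+\mid Y_{b+1}=y]$.
Extend this linearly to finite sums $F$ of such products.
We regard $F$ as a function on all pairs of a past and a future, whether or not the chain can join them, so the extension is well defined.

Let $\E'_w$ be the expectation under which $\{Y_t\}_{t\le a}$ and $\{Y_t\}_{t>b}$ have their usual distributions but are independent.
Let $G$ be a bounded function on the times of $W_w$, let $G_-$ and $G_+$ be bounded functions on the rows just before and after $W_w$, and let $F'$ be in the domain of $\Lambda_{w+1}$.
The definition and the Markov property give
\begin{align}
\Lambda_w(F,T_G)&=\E[FG],\label{eq:L1}\\
\Lambda_w(F'G_-G_+,H)&=\Lambda_{w+1}(F',T_{G_-}HT_{G_+}),\label{eq:L2}\\
\Lambda_w(F,\phi\otimes\psi)&=\E'_w[F\phi(Y_a)\psi(Y_{b+1})].\label{eq:L3}
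\end{align}

Let $\mathcal F_w$ be the class of functions obtained from $\prod_rp_{R_r\setminus W_w}(v_r)$ by replacing each determinant with an arbitrary minor of the same matrix, and multiplying by a product function on times outside $W_w$.
The empty minor is $1$.
Minors are polynomials in the entries of $X$, so these functions are in the domain of $\Lambda_w$.
Define
\[
a_w=\sup\{|\Lambda_w(F,H)|:F\in\mathcal F_w,\ \|H\|\le1\},\qquad
h_w(\bv)=\E'_w\Big[\prod_rp_{R_r\setminus W_w}(v_r)\Big].
\]
By Fubini's theorem, $\int h_w\le1$.
A $k\times k$ minor of a matrix $Q\succeq I$ is at most the product of the $k$ largest eigenvalues in absolute value, and so is at most $\det Q$.
Therefore
\begin{equation}\label{eq:dom}
\E'_w|F|\le h_w\qquad\text{for all }F\in\mathcal F_w.
\end{equation}

We now remove the two rows adjacent to $W_w$.
For every minor $\Delta$ and every row $j$,
\begin{align*}
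\Delta(Q+\eta^{-2}X_j^TX_j)&=\Delta(Q)+\eta^{-2}\sum_{k,l}\pm X_{jk}X_{jl}\,\Delta_{kl}(Q),\\
\exp(-|X_jv|^2/2\eta^2)&=\E_{g,g'}\left[\exp\left(\ii X_j(g\re v+g'\im v)/\eta\right)\right].
\end{align*}
Here the $\Delta_{kl}$ are the at most $n^2$ minors obtained by deleting a row and a column of $\Delta$, and $g,g'$ are independent standard Gaussians.
Together with the indicators in $p_R$, the monomial $X_{jk}X_{jl}/n^4$ is a product function.
Each of the $q$ factors of $F\in\mathcal F_w$ involves at most two rows of $W_{w+1}\setminus W_w$, and we apply both identities to these rows.
This writes $F$ as a linear combination, with coefficients of total absolute value at most $L$, of Gaussian averages of functions $F'G_-G_+$.
In each term $F'\in\mathcal F_{w+1}$ does not depend on the Gaussians, and $G_\pm$ are product functions on the two adjacent rows.

Apply Eq.~\eqref{eq:L2} to each term, and then Lemma~\ref{lem:rankone} with $\ell=n$.
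Eqs.~\eqref{eq:L3} and~\eqref{eq:dom} bound the contribution of $\phi\otimes\psi$, and the definition of $a_{w+1}$ bounds that of $H'$.
We obtain
\[
a_w\le L\left(4h_{w+1}+12\lambda^{n/2}a_{w+1}\right)\le4Lh_{w+1}+\tfrac12a_{w+1}.
\]
Since $W_n\supseteq[n]$, each member of $\mathcal F_n$ is a product function times a constant of absolute value at most $h_n$.
Thus $a_n\le h_n$.
Setting $h=\sum_{w=0}^n2^{-w-1}h_w$, we conclude that
\begin{equation}\label{eq:key}
\int h\le1,\qquad h_0\le2h,\qquad a_0\le18Lh.
\end{equation}

For (a), split off the first and last $\lceil\delta n\rceil$ entries of row $i$.
The operator associated with $e^{\ii X_i\theta}$ becomes $T_{G_-}HT_{G_+}$, where $\|H\|\le\varphi(\theta_J)$ by Lemma~\ref{lem:fourier}.
As $p(\bv)\in\mathcal F_0$, Lemma~\ref{lem:rankone} and Eqs.~\eqref{eq:L1} and~\eqref{eq:L3}--\eqref{eq:key} give
\[
\left|\E\left[p(\bv)e^{\ii X_i\theta}\right]\right|\le\varphi(\theta_J)\left(4h_0+12\lambda^{\delta n/2}a_0\right)\le9h\,\varphi(\theta_J).
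\]
For (b), the operator associated with $G-\E[G]$ on the whole window is $A^\ell HA^\ell$, where $\|H\|\le2$ and $E_\mu HE_\mu=0$.
Its norm is at most $4\lambda^\ell$.
As $p(\bv)\Pi\in\mathcal F_0$, the bound follows from Eqs.~\eqref{eq:L1} and~\eqref{eq:key}.
\end{proof}

We now use part (a) in place of conditioning in the argument of~\cite{RV08}.

\begin{proof}[Proof of Theorem~\ref{thm:tail}]
Take $Q_0=I$, $q=1$ and $\eta=e^{-2c_1n}$, where the constant $c_1$ is small enough for Lemma~\ref{lem:structure} and Theorem~\ref{thm:cond}.
Let $\mathcal G$ be the set of spread vectors $\omega$ with $D(\omega)\ge e^{c_1n}$.
Let $\mathcal E$ be the event that
\begin{itemize}
\item $\|X\|_{\HS}\le Kn$,
\item every unit vector $u$ with $\|X^Tu\|\le1$ is spread, and
\item every unit vector $\omega$ with $\|X^{(i)}\omega\|\le e^{-c_1n}$ for some $i$ lies in $\mathcal G$.
\end{itemize}
By Lemmas~\ref{lem:spread} and~\ref{lem:structure}, the probability that the first condition holds and $\mathcal E$ fails is at most $e^{-cn}$.

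Fix $i$, let $R=[n]\setminus\{i\}$, and let $d_i=(X_iQ_R^{-1}X_i^T)^{1/2}$.
We claim that
\begin{equation}\label{eq:dist}
\Pr[\mathcal E\text{ and }d_i\le s]\le Cs\qquad\text{for }s\ge e^{-c_1n}.
\end{equation}
Given a matrix $X$ in this event, sample $v$ from $p_R$ and put $\omega=\re v/\|\re v\|$.
The matrix $Q_R$ has $1$ as an eigenvalue, so $\|\re v\|\ge1/2$ with probability at least $3/5$.
Also, $\E_v\|X^{(i)}\re v\|^2\le\eta^2n$ and $\E_v(X_i\re v)^2=d_i^2$.
By Markov's inequality, with probability at least $3/5-2/16>1/3$,
\[
\|X^{(i)}\omega\|\le8\eta\sqrt n\le e^{-c_1n}\qquad\text{and}\qquad|X_i\omega|\le8s.
\]
The first inequality puts $\omega$ in $\mathcal G$.
Hence
\begin{align*}
\Pr[\mathcal E\text{ and }d_i\le s]
&\le3e^{32}\int_{\{v:\,\omega\in\mathcal G\}}\E\left[p_R(v)e^{-(X_i\omega)^2/2s^2}\right]dv\\
&\le27e^{32}\int_{\{v:\,\omega\in\mathcal G\}}h(v)\rho(\omega_J/s)\,dv,
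\end{align*}
where we averaged Theorem~\ref{thm:cond}(a) over $\theta=g\omega/s$.
Lemma~\ref{lem:lcd} now gives Eq.~\eqref{eq:dist}.

It is enough to prove the theorem for $e^{-c_1n}\le\eps\le1$, in which case $\eta\le\eps/\sqrt n$.
Suppose that $\mathcal E$ holds and $\sigma_n(X)\le\eps/\sqrt n$.
Let $u$ be a unit eigenvector of $XX^T$ with eigenvalue $\sigma_n(X)^2$, so that $u$ is spread.
By the Schur complement formula,
\[
\frac1{\eta^2+d_i^2}=\left((\eta^2I+XX^T)^{-1}\right)_{ii}\ge\frac{u_i^2}{\eta^2+\sigma_n(X)^2}\ge\frac{nu_i^2}{2\eps^2}.
\]
Thus $d_i\le2\eps/\delta$ for at least $4\delta n$ indices $i$.
By Eq.~\eqref{eq:dist} and Markov's inequality, this happens together with $\mathcal E$ with probability at most $C\eps$.
\end{proof}

\section{Extension to the limiting distribution}\label{sec:limit}

In this section we prove Theorem~\ref{thm:limit}, so $B=0$ and $\xi$ is bounded and centered.
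Following~\cite{TV10}, we estimate $\|M^{-1}\|$ from a few randomly chosen columns of $M^{-1}$.
These are determined by the projections of the corresponding rows of $M$ onto the kernel of all the other rows.
We will show that this kernel has no preferred directions after a change of coordinates, and that the projections are asymptotically Gaussian.

We use two known results.
Edelman~\cite{Ede88} showed that a $k\times k$ matrix $G_k$ of independent standard Gaussians satisfies
\begin{equation}\label{eq:edelman}
\lim_{k\to\infty}\Pr[\sqrt k\,\sigma_k(G_k)\le x]=1-e^{-x-x^2/2}.
\end{equation}
Hoeffding's inequality for Markov chains~\cite{FJS21} states that, in Setting~\ref{setting}, the sum $\sum_t\theta_tf_t(Y_t)$ is subgaussian with variance proxy $\frac{1+\lambda}{1-\lambda}\|\xi\|_\infty^2\|\theta\|^2$ for every fixed $\theta$.

Since $|\Sigma_{jk}|\le C\lambda^{|j-k|}$, we have $\Sigma\preceq CI$.
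Expanding Lemma~\ref{lem:fourier} to second order at $\theta=0$ shows that $\Sigma\succeq(\gamma/2)I$.
Let $y_i=\Sigma^{-1/2}M_i^T$, so that $\E[y_iy_i^T]=I$, and let $P_R$ be the orthogonal projection onto $\{y_j:j\in R\}^\perp$.
Set
\[
\ell=\lceil\log^2n\rceil,\qquad\eta=\exp(-\log^{3/2}n),\qquad Q_0=(2/\gamma)\Sigma.
\]
Define $y_i^\circ$ in the same way as $y_i$, after replacing the first and last $\ell$ entries of $M_i$ by zero.
Then $\|y_i-y_i^\circ\|\le C\sqrt\ell$.
By the inequalities of Hoeffding and Minkowski, for every deterministic matrix $Z$ and fixed even $d$,
\begin{equation}\label{eq:khintchine}
\E\|Zy_i^\circ\|^d\le C\|Z\|_{\HS}^d.
\end{equation}

A quantity is \emph{negligible}, written $\negl$, if it is $O(n^{-a})$ for every fixed $a$.
For fixed $q$, Theorem~\ref{thm:cond} applies, and both $\eta$ and $L\lambda^\ell$ are negligible.
If $v$ is sampled from $p_R$, then $z=Q_0^{1/2}\re v$ is Gaussian with covariance
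\[
\widetilde P_R=\Big(I+\frac{\gamma}{2\eta^2}\sum_{j\in R}y_jy_j^T\Big)^{-1}.
\]
By Theorem~\ref{thm:tail}, $\sigma_n(M)\ge\sqrt\eta$ except with negligible probability.
In that case, for all $R$,
\begin{equation}\label{eq:approx}
\operatorname{rank}P_R=n-|R|\qquad\text{and}\qquad\|\widetilde P_R-P_R\|\le C\eta.
\end{equation}
Below, a \emph{polynomial} has bounded degree and deterministic coefficients of size $n^{O(1)}$.

\begin{claim}\label{claim:poly}
If $i\notin R\cup R'$, then the expectation of a polynomial in the entries of $P_R$, $P_{R'}$ and $y_i^\circ$ changes negligibly when $y_i^\circ$ is replaced by a copy independent of $M$.
If also $i-1,i+1\notin R\cup R'$, the same holds with $y_i$ in place of $y_i^\circ$.
\end{claim}

\begin{proof}
It is enough to consider a product of $q$ entries of the projections and a monomial $G$ in the relevant entries of $M_i$.
By Eq.~\eqref{eq:approx} and $\widetilde P_R\preceq I$, we can replace each entry $(P_R)_{jk}$ by $\int_{\|z\|\le n}z_jz_kp_R(v)\,dv$ at a negligible cost, and likewise for $R'$.
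Now integrate Theorem~\ref{thm:cond}(b), with $W=\{i\}$ or $W=\{i-1,i,i+1\}$ respectively.
\end{proof}

\begin{claim}\label{claim:quad}
Let $i\notin R\cup R'$, and let $Z$ be a symmetric matrix whose entries are polynomials in the entries of $P_R$ and $P_{R'}$.
For every fixed even $d$,
\[
\E(y_i^TZy_i-\tr Z)^d+\E\|Zy_i\|^d\le C\ell^d\,\E\|Z\|_{\HS}^d+\negl.
\]
\end{claim}

\begin{proof}
Write $y=y_i$, and first suppose that $Z$ is deterministic.
Then $y^{\circ T}Zy^\circ$ is a quadratic form $\mathcal Q(x)$ in the truncated row $x$, and its matrix has Hilbert-Schmidt norm at most $C\|Z\|_{\HS}$.
Cut the row into blocks of length $\ell$ and color them cyclically with three colors.
This gives $x=x_1+x_2+x_3$ and
\[
\mathcal Q(x)=\sum_{a<b}\mathcal Q(x_a+x_b)-\sum_a\mathcal Q(x_a).
\]
Each of these six vectors is supported on runs of length at most $2\ell$, separated by gaps of length at least $\ell$.
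The expectation of a monomial of bounded degree factors over the runs up to $O(\lambda^\ell)$, so in computing moments we may treat the runs as independent.
They are centered vectors of norm at most $C\sqrt\ell$.
Apply Burkholder's inequality once to the terms within runs, and twice to the terms between different runs (the second time for a vector-valued sum).
This shows that $\mathcal Q(x)-\E\mathcal Q(x)$ has $L_d$-norm at most $C\ell\|Z\|_{\HS}$.

For every $Z$ we have the pointwise bounds
\begin{equation}\label{eq:ends}
\begin{split}
|y^TZy-y^{\circ T}Zy^\circ|&\le C\sqrt\ell\,\|Zy^\circ\|+C\ell\|Z\|_{\HS},\\
\|Zy\|&\le\|Zy^\circ\|+C\sqrt\ell\,\|Z\|_{\HS}.
\end{split}
\end{equation}
Taking expectations in the first shows that $|\E\mathcal Q(x)-\tr Z|\le C\ell\|Z\|_{\HS}$.
So for deterministic $Z$, we have Eq.~\eqref{eq:khintchine} and
\[
\E(y^{\circ T}Zy^\circ-\tr Z)^d\le C\ell^d\|Z\|_{\HS}^d.
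\]
By Claim~\ref{claim:poly}, both bounds extend to the random $Z$ in the statement, with an expectation on the right and a negligible error.
Eq.~\eqref{eq:ends} completes the proof.
\end{proof}

For a symmetric matrix $Z$, let $N(Z)=(\tr Z)^2+2\|Z\|_{\HS}^2$, which is the square of a Euclidean norm.

\begin{lemma}\label{lem:isotropy}
Let $S\subseteq[n]$ have fixed size and let $P=P_{[n]\setminus S}$.
For every deterministic symmetric $Z$,
\[
\E\|PZP\|_{\HS}^2\le Cn^{-9/8}N(Z).
\]
\end{lemma}

\begin{proof}
Assume that $N(Z)=1$, and let $m_0=\lceil n^{1/4}\rceil$.
List the rows outside $S$ in increasing order.
For $m_0\le m\le n$, let $P_m$ be $P_R$ for the set $R$ of the first $n-m$ of them, and put $P_{n+1}=I$.
Let $Z_m=P_mZP_m$ and $e_m=\E N(Z_m)$.
All the quantities whose expectations we take are at most $n^{O(1)}$, so events of negligible probability can be ignored.

Fix $m_0<m\le n$ and let $y=y_i$, where $i$ is the next row in the list.
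By Claim~\ref{claim:quad} for $P_m$ with $d$ arbitrarily large, $|y^TP_my-m|\le m^{3/4}$ except with negligible probability.
On this event $P_{m-1}=P_m-uu^T$, where $u=P_my/\|P_my\|$.
Define the bilinear form
\[
\beta(Z',Z'')=(\tr Z')\,y^TZ''y+2\langle Z'y,Z''y\rangle.
\]
Expanding $Z_{m-1}=(I-uu^T)Z_m(I-uu^T)$ gives
\begin{align}
N(Z_{m-1})&=N(Z_m)-\frac{2\beta(Z_m,Z_m)}{y^TP_my}+\frac{3(y^TZ_my)^2}{(y^TP_my)^2},\label{eq:step}\\
N(Z_m-Z_{m-1})&\le C\|Z_mu\|^2\le C\|Z_my\|^2/m.\label{eq:increment}
\end{align}
For $Z',Z''\in\{Z_m,Z_{m+1},Z_{m+1}-Z_m\}$, Claim~\ref{claim:quad} and the Cauchy-Schwarz inequality give
\begin{equation}\label{eq:beta}
\begin{split}
\E(y^TZ'y)^2+\E\|Z'y\|^2&\le C\ell^2\,\E N(Z')+\negl,\\
\E|\beta(Z',Z'')|&\le C\ell^2\left(\E N(Z')\,\E N(Z'')\right)^{1/2}+\negl.
\end{split}
\end{equation}

We cannot treat the whole of $y$ as independent of $Z_m$, so we go back by one row.
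Eqs.~\eqref{eq:increment} and~\eqref{eq:beta} at the preceding step give $\E N(Z_{m+1}-Z_m)\le C\ell^2e_{m+1}/m+\negl$, which is trivial for $m=n$.
By the triangle inequality, $e_{m+1}=(1+o(1))e_m+\negl$.
Bilinearity and Eq.~\eqref{eq:beta} then give
\[
\E\beta(Z_m,Z_m)=\E\beta(Z_{m+1},Z_{m+1})+O(\ell^3m^{-1/2})e_m+\negl.
\]
The rows defining $P_{m+1}$ all have index at most $i-2$.
By the second part of Claim~\ref{claim:poly} and $\E[yy^T]=I$, the first term on the right is $e_{m+1}+\negl$.

Now take expectations in Eq.~\eqref{eq:step}.
By Eq.~\eqref{eq:beta}, replacing the first denominator by $m$ and dropping the last term costs $O(\ell^2m^{-5/4})e_m+\negl$.
Therefore, uniformly in $m$,
\[
e_{m-1}=\left(1-\frac{2+o(1)}m\right)e_m+\negl\le\left(1-\frac3{2m}\right)e_m+\negl.
\]
Starting from $e_n=1$, we get $e_{m_0}\le C(m_0/n)^{3/2}\le Cn^{-9/8}$.
The range of $P$ lies in that of $P_{m_0}$, so $\|PZP\|_{\HS}^2\le N(Z_{m_0})$.
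\end{proof}

Let $b_j$ be the $j$th column of $\Sigma^{-1/2}$, and let $\tau=\tr\Sigma^{-1}/n$, which lies between two positive constants.
Applying Lemma~\ref{lem:isotropy} to $b_jb_j^T$ and to $\Sigma^{-1}-\tau I$, we see that with probability $1-O(n^{-1/16})$,
\begin{equation}\label{eq:deloc}
\max_j\|Pb_j\|\le n^{-1/64}\qquad\text{and}\qquad\|P(\Sigma^{-1}-\tau I)P\|\le n^{-1/32}.
\end{equation}

\begin{lemma}\label{lem:gauss}
Fix $k\ge1$.
The following hold uniformly over $S\subseteq[n]$ of size $k$, where $P=P_{[n]\setminus S}$.
\begin{enumerate}
\item[(a)] The matrix $(y_i^TPy_j)_{i,j\in S}$ converges in distribution to $G_kG_k^T$.
\item[(b)] For $i\in S$, we have $\E\|Py_i\|^8\le C$, and $\Pr[\|Py_i\|\le s]\le Cs^k$ for all $s\ge n^{-1/4}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Given $M$, sample $v_1,\ldots,v_k$ independently from $p_{[n]\setminus S}$.
Let $V$ be the $n\times k$ matrix obtained by orthonormalizing the vectors $z_r=Q_0^{1/2}\re v_r$.
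It is a function of $\bv$ alone.
The $Pz_r$ are independent standard Gaussians in the range of $P$.
By Eq.~\eqref{eq:approx}, except with negligible probability, the matrix they form has $k$th singular value at least $\eta^{1/6}$, while $\|z_r-Pz_r\|\le\eta^{1/3}$.
In that case $\|VV^T-P\|\le C\eta^{1/6}$, which is negligible.

For (a), it is therefore enough to show that $(V^Ty_i)_{i\in S}$ converges to a family of independent standard Gaussian vectors.
Fix $t_i\in\R^k$ for $i\in S$, and let $\theta_i=\Sigma^{-1/2}Vt_i$.
Then $\langle V^Ty_i,t_i\rangle=M_i\theta_i$ and $\theta_i^T\Sigma\theta_i=\|t_i\|^2$.
By Eq.~\eqref{eq:deloc}, with probability $1-o(1)$ the tuple $\bv$ lies in the deterministic set
\[
\mathcal V=\{\bv:\max_j\|V^Tb_j\|\le2n^{-1/64}\}.
\]
On $\mathcal V$ we have $\|\theta_i\|_\infty=O(n^{-1/64})$, so the first and last $\ell$ entries of $M_i$ contribute $o(1)$ to $M_i\theta_i$.
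Remove them, apply Theorem~\ref{thm:cond}(b) to each $i\in S$ in turn with the remaining exponentials as $\Pi$, and restore them.
This gives
\[
\E\exp\Big(\ii\sum_{i\in S}\langle V^Ty_i,t_i\rangle\Big)=\int_{\mathcal V}\E[p(\bv)]\prod_{i\in S}\E\left[e^{\ii M_i\theta_i}\right]d\bv+o(1),
\]
where $\theta_i$ is deterministic inside the integral.

To evaluate each factor, cut the row into blocks of length $\ell$ and delete every $\ell$th block, choosing the offset for which the deleted part of $\theta_i$ has squared norm at most $\|\theta_i\|^2/\ell$.
This changes $M_i\theta_i$ by $o(1)$ in $L_2$.
The characteristic function of what remains factors over the runs up to $O(n\lambda^\ell)$.
The sums over the runs are centered, they are bounded by $C\ell^2n^{-1/64}$, and their variances add up to $\|t_i\|^2+o(1)$.
Hence $\E[e^{\ii M_i\theta_i}]=e^{-\|t_i\|^2/2}+o(1)$ uniformly on $\mathcal V$, which proves (a).

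For (b), Claim~\ref{claim:poly} and Eq.~\eqref{eq:khintchine} give $\E\|Py_i^\circ\|^8\le C$.
The vector $P(y_i-y_i^\circ)$ always has norm at most $C\sqrt\ell$, and has norm at most $C\ell n^{-1/64}$ when Eq.~\eqref{eq:deloc} holds.
This proves the moment bound.

Finally, let $\mathcal V'$ be the set of $\bv$ for which every unit vector in the range of $\Sigma^{-1/2}V$ is spread.
Since $M_{[n]\setminus S}\Sigma^{-1/2}P=0$, Lemma~\ref{lem:spread} shows that $\bv\in\mathcal V'$ except with negligible probability.
Let $g$ be a standard Gaussian in $\R^k$ and put $\theta=\Sigma^{-1/2}Vg/s$.
If $\bv\in\mathcal V'$ and $\|g\|\le n^{1/8}$, then $\|\theta\|\le\delta\sqrt n$, and Eq.~\eqref{eq:spread} gives $\varphi(\theta_J)\le\exp(-c\|g\|^2/s^2)$.
By Theorem~\ref{thm:cond}(a),
\begin{align*}
\Pr[\|Py_i\|\le s]&\le e^2\int_{\mathcal V'}\E\left[p(\bv)e^{-\|V^Ty_i\|^2/2s^2}\right]d\bv+\negl\\
&\le9e^2\,\E\left[e^{-c\|g\|^2/s^2}\right]+\negl\le Cs^k.\qedhere
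\end{align*}
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:limit}]
By Theorem~\ref{thm:tail} we may assume that $M$ is invertible.
Let $r_1,\ldots,r_n$ be the basis dual to $y_1,\ldots,y_n$, so that the columns of $M^{-1}$ are $\Sigma^{-1/2}r_i$.
For any $S$, the families $(r_i)_{i\in S}$ and $(Py_i)_{i\in S}$ are dual bases of the range of $P=P_{[n]\setminus S}$.
Thus their Gram matrices are inverse to each other, and $P=\sum_{i\in S}r_i(Py_i)^T$.

We first show that $\frac1n\sum_i\|r_i\|^4$ is bounded in probability, by comparing distances as in~\cite{TV10}.
By Lemma~\ref{lem:gauss}(a) with $k=1$, the norms $\|r_1\|,\ldots,\|r_9\|$ are bounded in probability.
For $i>9$, take $S=\{1,\ldots,9,i\}$ and call the projection $P^i$.
The formula for $P^i$ and the triangle inequality give
\[
\|r_i\|\le\Big(1+\max_{j\le9}\|r_j\|\Big)\cdot\frac{1+\sum_{j\le9}\|P^iy_j\|}{\|P^iy_i\|}.
\]
Apply Lemma~\ref{lem:gauss}(b) with $k=10$.
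With probability $1-O(n^{-3/2})$, all the denominators exceed $n^{-1/4}$.
Restricted to this event, the numerator and the reciprocal of the denominator have bounded eighth moments, so the fraction has a bounded fourth moment.
Averaging over $i$ proves the assertion.

Now fix $k$, and choose $i_1,\ldots,i_k\in[n]$ uniformly, independently of each other and of $M$.
Let
\[
\Gamma=\frac1n\sum_{i=1}^n\Sigma^{-1/2}r_ir_i^T\Sigma^{-1/2},\qquad
\Gamma_k=\frac1k\sum_{a=1}^k\Sigma^{-1/2}r_{i_a}r_{i_a}^T\Sigma^{-1/2}.
\]
Then $\E[\|\Gamma_k-\Gamma\|_{\HS}^2\mid M]\le\frac C{kn}\sum_i\|r_i\|^4$.
Hence, for every $\eps>0$,
\begin{equation}\label{eq:sample}
\lim_{k\to\infty}\limsup_{n\to\infty}\Pr[\|\Gamma_k-\Gamma\|>\eps]=0.
\end{equation}

With probability $1-o(1)$, the chosen indices form a set $S$ of size $k$.
Then $k\|\Gamma_k\|$ is the norm of the matrix $(r_i^T\Sigma^{-1}r_j)_{i,j\in S}$.
When Eq.~\eqref{eq:deloc} holds, this is $\tau+o(1)$ times the norm of $(r_i^Tr_j)_{i,j\in S}$, which is the inverse of $(y_i^TPy_j)_{i,j\in S}$.
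By Lemma~\ref{lem:gauss}(a), $\|\Gamma_k\|/\tau$ converges in distribution to $1/(k\,\sigma_k(G_k)^2)$ as $n\to\infty$.
On the other hand, $\Gamma=\frac1n(M^TM)^{-1}$, so
\[
\frac{\|\Gamma\|}{\tau}=\frac1{\tr\Sigma^{-1}\cdot\sigma_n(M)^2}.
\]
The theorem follows from Eqs.~\eqref{eq:sample} and~\eqref{eq:edelman} by letting $k\to\infty$.
\end{proof}

\appendix
\section{Proof of Lemma~\ref{lem:rankone}}\label{app:proof}

We first approximate a single product of operators.
The use of the exterior square is standard in the study of Lyapunov exponents.

\begin{claim}\label{claim:one}
Let $G$ be a product function on $\ell$ consecutive times, and let $T$ be $T_G$ or its adjoint.
There are $\phi$ and $\chi$ with $\|\phi\|_\infty\le1$ and $\|\chi\|\le2$ such that $\|T-\phi\otimes\chi\|\le4\lambda^{\ell/2}$.
\end{claim}

\begin{proof}
The adjoint $A^*$ is the transition operator of the reversed chain and satisfies the same bound as $A$.
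The argument is the same in both cases, so let $T=T_G$.
Put $\kappa=\lambda^{\ell/2}$.
If $\|T\|\le\kappa$, take $\phi=\chi=0$.
Otherwise choose a unit vector $u$ with $\|Tu\|\ge\|T\|/2>\kappa/2$.

The operator $A$ is the orthogonal direct sum of the identity on the constants and an operator of norm at most $\lambda$.
So its exterior square has norm at most $\lambda$, and that of $T$ has norm at most $\kappa^2$.
For every unit vector $u'$, the distance from $Tu'$ to the line spanned by $Tu$ is therefore
\[
\frac{\|Tu'\wedge Tu\|}{\|Tu\|}\le2\kappa.
\]
In other words, $\|T-(Tu)\otimes\chi\|\le2\kappa$, where $\chi$ is the complex conjugate of $T^*Tu/\|Tu\|^2$.
Note that $\|\chi\|\le\|T\|/\|Tu\|\le2$.

Since $A$ preserves positivity, we have the pointwise bound
\[
|Tu|\le A^\ell|u|\le1+\left|(A^\ell-E_\mu)|u|\right|.
\]
The last term has norm at most $\kappa^2$.
Thus $\phi=Tu/\max(1,|Tu|)$ satisfies $\|\phi-Tu\|\le\kappa^2$, and $\|T-\phi\otimes\chi\|\le2\kappa+2\kappa^2\le4\kappa$.
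\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:rankone}]
Apply Claim~\ref{claim:one} to $T_{G_-}$ and to $T_{G_+}^*$.
This gives
\[
T_{G_-}=\phi\otimes\chi+\Delta_-,\qquad T_{G_+}=\chi'\otimes\psi+\Delta_+,
\]
with $\|\phi\|_\infty,\|\psi\|_\infty\le1$, with $\|\chi\|,\|\chi'\|\le2$, and with $\|\Delta_\pm\|\le4\lambda^{\ell/2}$.
Then
\[
T_{G_-}HT_{G_+}=\E_\mu[\chi\cdot H\chi']\;\phi\otimes\psi+(\phi\otimes\chi)H\Delta_++\Delta_-HT_{G_+}.
\]
The scalar in the first term has absolute value at most $4\|H\|$, and we absorb it into $\phi$.
The other two terms have norms at most $8\lambda^{\ell/2}\|H\|$ and $4\lambda^{\ell/2}\|H\|$.
\end{proof}

\end{document}
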